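\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[numbers,sort]{natbib}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\sign}{sign}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}

\title{Minimax Zeroth-Order Optimization on the Simplex\\ at Every Order of Smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We determine how many noisy function values are needed to minimize a convex function to accuracy $\eps$ on a high-dimensional probability simplex, when only the simplex can be queried. For smoothness of order $\beta\geq 1$ and $d\gtrsim\eps^{-3}$, the answer is $d\eps^{-2}\min\{\eps^{-\kappa},d\}$, where $\kappa$ is the median of $\frac{1}{\beta-1}$, $1$, and $\frac{2}{\beta-1}$. The first branch is tight up to constants and the second up to logarithms. In particular, the exponent of Bach and Perchet for highly smooth convex functions is optimal on the simplex for all $\beta\geq3$, a third derivative gives no improvement over a second, and Lipschitz functions have rate $d/\sqrt T$. Restricting the queries to the simplex is free of cost exactly when $\beta\geq2$.
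\end{abstract}

\section{Introduction}

Dividing a budget, splitting traffic between routes, and choosing a mixed strategy are all optimization problems over the probability simplex $\Delta_d\subset\R^d$. Often the only way to learn about the objective is to try an allocation and observe a noisy outcome, and a point outside the simplex cannot be tried. The usual gradient estimators, which perturb the iterate inside a ball \cite{flaxman}, are then poorly suited to the problem. Zrnic and Mazumdar \cite{zm} designed an estimator that stays feasible and obtained a $\mathcal O(T^{-1/4})$ rate for objectives with a Lipschitz gradient. Their work raises two questions: what is the best possible rate, and what does feasibility cost?

Much is now known about other geometries. For bounded convex functions, Obozov, Dvinskikh, and Gasnikov \cite{odg} show that $\min\{\mathcal O(d^2\eps^{-4}),\tilde{\mathcal O}(d^{2.71}\eps^{-2})\}$ queries suffice on every convex body. Building on Rajaraman and Han \cite{rh}, they show that $d^2\eps^{-4}$ is tight in high dimension. They ask which pairs of a set and a norm allow fewer than $d^2$ queries for nonsmooth functions. For smoothness of order $\beta>2$, Bach and Perchet \cite{bp} obtained the bound $d^2\eps^{-2-2/(\beta-1)}$ on the Euclidean ball. The strongly convex version of that problem was recently settled \cite{loginov,zhang}, and Loginov et al.\ \cite{loginov} also obtain a nearly linear dependence on $d$ on the $\ell_1$ ball. For convex functions, however, the known lower bound has only the exponent $2+2/\beta$; see \cite[Table 1 and Section 6]{odg}. To our knowledge, the Bach--Perchet exponent was not known to be optimal in any geometry.

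In this note we answer both questions in high dimension, for every order of smoothness. Section~\ref{sec:estimators} constructs three gradient estimators, Section~\ref{sec:algos} turns them into algorithms, and Section~\ref{sec:lower} proves matching lower bounds.

To state the result, fix an order $\beta\geq1$ and let $\ell=\lceil\beta\rceil-1$. Let $\F_\beta$ be the class of functions that are convex on $\Delta_d$, have $\ell$ continuous derivatives near $\Delta_d$, and satisfy
\begin{equation}
\tag{A1}
\label{eq:holder}
\|D^jf(x)\|\leq1\quad(0\leq j\leq\ell),\qquad \|D^\ell f(x)-D^\ell f(y)\|\leq\|x-y\|^{\beta-\ell},
\end{equation}
for all $x,y\in\Delta_d$. Here $\|\cdot\|$ is the Euclidean norm or the induced operator norm. Thus $\F_1$ consists of Lipschitz functions, and $\F_2$ is the convex setting of \cite{zm}. A query at $q\in\Delta_d$ returns $Y=f(q)+\zeta$, where $\zeta$ has mean zero and variance at most one, conditionally on everything that came before. Let $N_\beta(d,\eps)$ be the least number of queries with which some algorithm, for all such $f$ and $\zeta$, returns an $\eps$-minimizer of $f$ on $\Delta_d$ with probability at least $2/3$. Throughout, $c$ and $C$ are positive constants that depend only on $\beta$.

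\begin{theorem}[Minimax complexity]
\label{thm:main}
Let $\kappa=\infty$ for $\beta=1$, and otherwise let
$$\kappa=\begin{cases}1/(\beta-1), & 1<\beta\leq2,\\ 1, & 2\leq\beta\leq3,\\ 2/(\beta-1), & \beta\geq3.\end{cases}$$
For all $\eps\leq c$ and $d\geq C\eps^{-3}$,
$$c\,\frac{d}{\eps^2}\min\{\eps^{-\kappa},\,d\}\;\leq\; N_\beta(d,\eps)\;\leq\; C\,\frac{d}{\eps^2}\min\{\eps^{-\kappa},\,d\log^6d\}.$$
\end{theorem}

The upper bound is Theorems~\ref{thm:smooth} and~\ref{thm:lipschitz}, and the lower bound is Theorems~\ref{thm:low} and~\ref{thm:high}. For $\beta\geq2$ the two sides agree up to constants. The optimal error is $(d/T)^{1/3}$ on the whole interval $2\leq\beta\leq3$, and $(d/T)^{(\beta-1)/(2\beta)}$ beyond it. For Lipschitz functions, the simplex does not allow fewer than order $d^2$ queries. Nevertheless, its complexity $\tilde\Theta(d^2\eps^{-2})$ improves on both general bounds quoted above.

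Two ingredients carry most of the novelty. The first is a convex, infinitely differentiable function that hides a descent direction as effectively as smoothness permits (Lemma~\ref{lemma:hard}). The second is an algorithm for nonsmooth functions that reduces its exploration only as fast as it locates the mass of the minimizer (Section~\ref{sec:screen}). Our lower bounds rely on noise. We do not treat accuracies below $d^{-1/3}$, and the gap on the Euclidean ball remains open.

\section{Zeroth-order gradient estimators}
\label{sec:estimators}

The first two estimators are defined at points $x\in\Delta_d$ with positive entries. Both will satisfy, for some $V$ and $\gamma$,
\begin{equation}
\label{eq:estimator}
\E\tilde g_i^2\leq\frac{V}{x_i}\ \text{ for all } i,\qquad \E\tilde g^\top(x-x')\geq f(x)-f(x')-\gamma\ \text{ for all } x'\in\Delta_d.
\end{equation}
We begin with the score-function estimator for the Bernstein polynomial of $f$.

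\begin{lemma}[Multinomial estimator]
\label{lemma:multinomial}
Let $f\in\F_\beta$ with $1<\beta\leq2$. Draw $I_1,\dots,I_k$ independently from $x$, let $n=\sum_je_{I_j}$, and let $Y$ be the response at $n/k$. Then $\tilde g_i=Y(n_i/x_i-k)$ satisfies \eqref{eq:estimator} with $V=2k$ and $\gamma=6k^{1-\beta}$.
\end{lemma}

\begin{proof}
The first claim follows from $\E[Y^2\mid n]\leq2$ and $\mathrm{Var}(n_i)\leq kx_i$.

Let $X=x+\frac1k\sum_{j<k}(e_{I_j}-x)\in\Delta_d$. By the symmetry of the draws,
$$\E\tilde g_i=k\,\E f\big(X+(e_i-x)/k\big)-k\,\E f(n/k).$$
We expand the first term around $X$ and use $\|e_i-x\|\leq\sqrt2$. Up to a term that does not depend on $i$, the right-hand side is within $2k^{1-\beta}$ of $\E\,\partial_if(X)$. The entries of $x-x'$ sum to zero and $\|x-x'\|_1\leq2$, so convexity gives
\begin{align*}
\E\tilde g^\top(x-x')&\geq\E\nabla f(X)^\top(x-x')-4k^{1-\beta}\\
&\geq\E f(X)-f(x')-\E\nabla f(X)^\top(X-x)-4k^{1-\beta}.
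\end{align*}
By Jensen's inequality, $\E f(X)\geq f(x)$. For $j<k$, the point $X-(e_{I_j}-x)/k$ lies in $\Delta_d$ and is independent of the centered vector $e_{I_j}-x$. Comparing the gradients at this point and at $X$ gives $\E\nabla f(X)^\top(e_{I_j}-x)\leq2k^{1-\beta}$. Hence $\E\nabla f(X)^\top(X-x)\leq2k^{1-\beta}$.
\end{proof}

The next estimator is a one-sided version of the higher-order kernels of \cite{pt,bp}. For $\ell\geq1$, Lagrange interpolation gives numbers $a_0,\dots,a_\ell$ with $\sum_ja_jp(j/\ell)=p'(0)$ for every polynomial $p$ of degree at most $\ell$.

\begin{lemma}[Extrapolation estimator]
\label{lemma:extrapolation}
Let $f\in\F_\beta$ with $\beta>1$, and let $\delta\in(0,1]$. Draw $I$ from $x$ and, independently, $J$ uniformly from $\{0,\dots,\ell\}$. Let $Y$ be the response at $x+\frac{\delta J}{\ell}(e_I-x)$. Then $\tilde g=\frac{(\ell+1)a_JY}{\delta x_I}e_I$ satisfies \eqref{eq:estimator} with $V=C\delta^{-2}$ and $\gamma=C\delta^{\beta-1}$.
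\end{lemma}

\begin{proof}
The second moment bound is immediate. Moreover, $\E\tilde g_i=\frac1\delta\sum_ja_jf(x+\frac{\delta j}{\ell}(e_i-x))$. By Taylor's theorem this is within $C\delta^{\beta-1}$ of $\nabla f(x)^\top(e_i-x)$, and convexity gives the claim.
\end{proof}

For nonsmooth functions we need to perturb all coordinates at once.

\begin{lemma}[Dense estimator]
\label{lemma:dense}
Let $F:\R^d\to\R$ be convex and $1$-Lipschitz. Let $\xi_i=b_iL_i$, where $b_i>0$ and the $L_i$ are independent with density $e^{-|u|}/2$. Then $F_b(x)=\E F(x+\xi)$ is convex and $1$-Lipschitz, and $F\leq F_b\leq F+\sqrt2\|b\|$. If $\E[Y\mid\xi]=F(x+\xi)$, then $\tilde g_i=Y\sign(L_i)/b_i$ satisfies $\E\tilde g=\nabla F_b(x)$.
\end{lemma}

\begin{proof}
Averaging preserves convexity and the Lipschitz constant. The two inequalities follow from $\E\xi=0$ and $\E\|\xi\|^2=2\|b\|^2$. The last claim is integration by parts.
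\end{proof}

\section{Zeroth-order algorithms}
\label{sec:algos}

In this section $x^*$ is a fixed minimizer of $f$ on $\Delta_d$.

\subsection{Smooth objectives}

We use the Tsallis geometry of Audibert and Bubeck \cite{ab}, whose Bregman divergence is $B(y,x)=\sum_i(\sqrt{y_i}-\sqrt{x_i})^2/\sqrt{x_i}$. Because the estimates can be large and negative, we truncate them and subtract an exploration bonus in the spirit of \cite{auer}. Starting from $x_1=\frac1d\mathbf 1_d$, with $\tilde g_t$ a fresh estimate at $x_t$, we update
\begin{equation}
\tag{MD}
\label{eq:md}
x_{t+1}=\argmin_{x\in\Delta_d}\ \eta h_t^\top x+B(x,x_t),\quad\text{where }\ h_{t,i}=\tilde g_{t,i}\,\mathbb I\Big\{\eta\sqrt{x_{t,i}}\,|\tilde g_{t,i}|\leq\tfrac14\Big\}-\frac{4\eta V}{\sqrt{x_{t,i}}}.
\end{equation}
All iterates have positive entries.

\begin{lemma}[Mirror descent]
\label{lemma:md}
If the estimates satisfy \eqref{eq:estimator} and $\eta=1/(4\sqrt{VT})$, then the average $\bar x_T$ of the first $T$ iterates of \eqref{eq:md} satisfies
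$$\E f(\bar x_T)-f(x^*)\leq12\sqrt{dV/T}+\gamma.$$
\end{lemma}

\begin{proof}
Let $z_{t,i}=\eta\sqrt{x_{t,i}}\,h_{t,i}$. Since $16\eta^2V\leq1$, we have $z_{t,i}\geq-\frac12$. For any $z\geq-\frac12$ and $u\in\R$,
$$z(1-u^2)-(u-1)^2\leq\frac{z^2}{1+z}\leq2z^2.$$
Taking $u^2=x_{t+1,i}/x_{t,i}$, multiplying by $\sqrt{x_{t,i}}$, and summing over $i$ gives
$$\eta h_t^\top(x_t-x_{t+1})-B(x_{t+1},x_t)\leq2\eta^2\sum_ix_{t,i}^{3/2}h_{t,i}^2.$$
The optimality of $x_{t+1}$ gives $\eta h_t^\top(x_{t+1}-x^*)\leq B(x^*,x_t)-B(x^*,x_{t+1})-B(x_{t+1},x_t)$. We add the two inequalities, sum over $t$, and use $B(x^*,x_1)\leq2\sqrt d$ to get
\begin{equation}
\label{eq:regret}
\sum_th_t^\top(x_t-x^*)\leq\frac{2\sqrt d}{\eta}+2\eta\sum_{t,i}x_{t,i}^{3/2}h_{t,i}^2.
\end{equation}

Write $\E_t$ for expectation given the history before round $t$. Truncation changes $\E_t\tilde g_{t,i}$ by at most $4\eta\sqrt{x_{t,i}}\,\E_t\tilde g_{t,i}^2\leq4\eta V/\sqrt{x_{t,i}}$. Therefore,
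$$0\leq\E_t[\tilde g_{t,i}-h_{t,i}]\leq\frac{8\eta V}{\sqrt{x_{t,i}}},\qquad \E_th_{t,i}^2\leq\frac{4V}{x_{t,i}}.$$
Since $\sum_i\sqrt{x_{t,i}}\leq\sqrt d$, Eq.~\eqref{eq:regret} yields
$$\E\sum_t\tilde g_t^\top(x_t-x^*)\leq\frac{2\sqrt d}{\eta}+16\eta V\sqrt d\,T=12\sqrt{dVT}.$$
We conclude by \eqref{eq:estimator} and Jensen's inequality.
\end{proof}

\begin{theorem}[Upper bound for smooth objectives]
\label{thm:smooth}
For $\beta>1$, $\eps\leq1$, and every $d$, we have $N_\beta(d,\eps)\leq Cd\eps^{-2-\kappa}$.
\end{theorem}

\begin{proof}
For $\beta\leq2$, use Lemma~\ref{lemma:multinomial} with $k=\lceil C\eps^{-1/(\beta-1)}\rceil$. For $2<\beta<3$, use $\F_\beta\subset\F_2$. For $\beta\geq3$, use Lemma~\ref{lemma:extrapolation} with $\delta=c\eps^{1/(\beta-1)}$. In each case $\gamma\leq\eps/6$ and $V\leq C\eps^{-\kappa}$. Lemma~\ref{lemma:md} gives expected error at most $\eps/3$ after $Cd\eps^{-2-\kappa}$ queries, and Markov's inequality finishes the proof.
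\end{proof}

\subsection{Lipschitz objectives}
\label{sec:screen}

The dense estimator is feasible only when every coordinate of the iterate is bounded away from zero. Reserving total mass $\mu$ for this purpose costs up to order $\mu$ in objective value and gives estimates of size $d/\mu$. The choice $\mu=\eps$ then leads to $d^2\eps^{-4}$ queries. We avoid this loss by using a small floor only on coordinates where $x^*$ is already known to have little total mass. The key point is that if the floor hurts, then most of the remaining mass of $x^*$ sits on a few coordinates with very negative partial derivatives, and these can be detected.

\begin{theorem}[Upper bound for Lipschitz objectives]
\label{thm:lipschitz}
For $\eps\leq1$ and $d\geq C\eps^{-3}$, we have $N_\beta(d,\eps)\leq N_1(d,\eps)\leq Cd^2\eps^{-2}\log^6d$.
\end{theorem}

\begin{proof}
The first inequality holds because $\F_\beta\subset\F_1$. Let $\theta=\eps/7$, assume $d\geq3\theta^{-3}$, and let $\Lambda=C\log d$. For a set of coordinates $A$, write $x(A)=\sum_{i\in A}x_i$. As in \cite{zm}, let $P_d=I_d-\frac1d\mathbf1_d\mathbf1_d^\top$. The function
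$$F(z)=\min_{x\in\Delta_d}\ f(x)+\big\|\tfrac1d\mathbf1_d+P_dz-x\big\|$$
is convex and $1$-Lipschitz on $\R^d$. It satisfies $F(x+\xi)=f(x+P_d\xi)$ whenever both $x$ and $x+P_d\xi$ are in $\Delta_d$. We first analyze an idealized run in which an infeasible query returns the value of $F$. At the end we show that such queries are unlikely.

\emph{The algorithm.} We run stages with $\mu=1,\frac12,\frac14,\dots$, the last being the first with $\mu\leq\theta$. There are $J\leq C\log d$ stages. We maintain a set of coordinates $S$, initially empty. In each stage, define
$$w_i=\begin{cases}1,&i\in S,\\ \mu,&i\notin S,\end{cases}\qquad r_i=\frac{w_i}{4d},\qquad \mathcal D=\{x\in\Delta_d:\ x\geq r,\ x(S^c)\leq2\mu\}.$$
If $\mathcal D$ is empty or $|S|>\mu d$, we skip all remaining stages. Otherwise, the total floor $m=\sum_ir_i$ is at most $\mu/2$. We then run the method of Lemma~\ref{lemma:l1} on $\mathcal D$ for $T$ steps, in the coordinates $z_i=x_i/w_i$, using the estimator of Lemma~\ref{lemma:dense} with $b=r/\Lambda$. Let $\bar x$ be the average iterate and $\hat g$ the average estimate, both in the original coordinates. We record $\bar x$ as a candidate and replace $S$ by
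$$S'=S\cup\{i\notin S:\ \hat g_i\leq-2\theta/\mu\}.$$
After the stages, we query each candidate $\lceil10J/\theta^2\rceil$ times and return the one with the smallest mean response.

\emph{One stage.} In the rescaled coordinates, $\|z\|_1\leq3$ on $\mathcal D$. The estimates become $w_i\tilde g_i=4d\Lambda Y\sign(L_i)$, where $\E Y^2\leq C$. Neither bound depends on $\mu$. Let $g_t=\nabla F_b(x_t)$ and $g=\frac1T\sum_tg_t$, so that $\|g\|\leq1$. Take $T=\lceil Cd^2\Lambda^2J^2\theta^{-2}\log d\rceil$. By Lemma~\ref{lemma:l1} and Markov's inequality, with probability at least $1-\frac1{10J}$,
\begin{equation}
\label{eq:good}
\max_{x\in\mathcal D}\frac1T\sum_tg_t^\top(x_t-x)\leq\theta\qquad\text{and}\qquad\max_iw_i|\hat g_i-g_i|\leq\theta.
\end{equation}
Suppose that this holds in all stages. Then every new member of $S'$ has $g_i\leq-\theta/\mu$, and every $i\notin S'$ has $g_i\geq-3\theta/\mu$. Since $\|g\|\leq1$, a stage adds at most $\mu^2/\theta^2$ coordinates. Thus $|S|\leq\frac43\theta^{-2}\leq\theta d/2\leq\mu d$ throughout.

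Consider the affine function $A(x)=\frac1T\sum_t\big(F_b(x_t)+g_t^\top(x-x_t)\big)$. Since $\sqrt2\|b\|\leq\|r\|\leq\theta$, convexity, Lemma~\ref{lemma:dense}, and \eqref{eq:good} give
\begin{equation}
\label{eq:model}
A(x^*)\leq f(x^*)+\theta,\qquad A(x)\geq f(\bar x)-\theta\ \text{ for all }x\in\mathcal D.
\end{equation}

\emph{The invariant.} Suppose that a stage begins with $x^*(S^c)\leq\mu$, as the first one does. For any vector $v$ with $0\leq v\leq x^*$ and total mass $m$, the point $x^*-v+r$ lies in $\mathcal D$. In particular, $\mathcal D$ is nonempty. Applying \eqref{eq:model} at this point gives
\begin{equation}
\label{eq:swap}
f(\bar x)\leq f(x^*)+2\theta+g^\top r-g^\top v\leq f(x^*)+3\theta-g^\top v.
\end{equation}
There are three cases.
\begin{itemize}
\item If this is the last stage, take $v=mx^*$. Then $-g^\top v\leq m\leq\theta/2$.
\item If $x^*(S'^c)>\mu/2$, take $v$ supported outside $S'$. Then $-g^\top v\leq3\theta m/\mu\leq3\theta/2$.
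\item Otherwise $x^*(S'^c)\leq\mu/2$, and the next stage also begins with the invariant.
\end{itemize}
By \eqref{eq:swap}, some candidate therefore has error at most $5\theta$. By Chebyshev's inequality, with probability at least $9/10$ all final means are accurate to within $\theta$. The output then has error at most $7\theta=\eps$. The number of queries is at most $CJT\leq Cd^2\eps^{-2}\log^6d$.

\emph{Feasibility.} We draw at most $JTd\leq C\Lambda^2d^5$ variables $L_i$. For a large enough constant in $\Lambda$, they all satisfy $|L_i|\leq\Lambda/3$ with probability at least $9/10$. On this event, for $x\in\mathcal D$,
$$(x+P_d\xi)_i\geq r_i-\frac{r_i}{3}-\frac{m}{3d}\geq\frac{\mu}{6d}-\frac{\mu}{6d}=0.$$
The actual algorithm halts if it is about to make an infeasible query. It agrees with the idealized run on this event, and so succeeds with probability at least $7/10$.
\end{proof}

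\section{Lower bounds}
\label{sec:lower}

We use standard Gaussian noise and hide a pair of coordinates $a\neq b$. Each hard function $f_{ab}$ will satisfy
\begin{equation}
\label{eq:planted}
f_{ab}(x)\geq-2\eps(x_a+x_b)\ \text{ on }\Delta_d,\qquad f_{ab}\Big(\frac{e_a+e_b}{2}\Big)=-2\eps.
\end{equation}
We write $\E_{ab}$ for the average over all ordered pairs. By Lemma~\ref{lemma:testing}, it is enough to find a reference function $f_0$ such that $\E_{ab}(f_{ab}(x)-f_0(x))^2$ is small at every query point $x$.

\subsection{Smoothness of order at most two}

In this range the difficulty comes from the boundary. Descent requires raising $x_a$ and $x_b$ together, and the negative coordinates that would reveal this cannot be queried.

\begin{theorem}[Lower bound for low smoothness]
\label{thm:low}
For $1\leq\beta\leq2$, $\eps\leq1/6$, and $d\geq24$, we have $N_\beta(d,\eps)\geq cd\eps^{-2}\min\{\eps^{-\kappa},d\}$.
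\end{theorem}

\begin{proof}
Let $\rho=(6\eps)^{\kappa}$ for $\beta>1$ and $\rho=0$ for $\beta=1$. Define
$$f_{ab}(x)=2\eps\Big(\sqrt{\rho^2+(x_a-x_b)^2}-\rho-x_a-x_b\Big).$$
This function is convex and $4\eps$-Lipschitz, is bounded by $2\eps$ in absolute value on $\Delta_d$, and satisfies \eqref{eq:planted}. For $\beta>1$,
$$\|\nabla f_{ab}(x)-\nabla f_{ab}(y)\|\leq6\eps\min\{1,\|x-y\|/\rho\}\leq\|x-y\|^{\beta-1}.$$
Hence $f_{ab}\in\F_\beta$. With $u=|x_a-x_b|$, we can write
$$\frac{f_{ab}(x)}{2\eps}=\big(\sqrt{\rho^2+u^2}-\rho-u\big)-2\min\{x_a,x_b\}.$$
The term in parentheses is at most $\min\{u,\rho\}$ in absolute value. For $x\in\Delta_d$, it follows that
$$\E_{ab}f_{ab}(x)^2\leq8\eps^2\,\E_{ab}\big[\rho(x_a+x_b)+4x_ax_b\big]\leq8\eps^2\Big(\frac{2\rho}{d}+\frac{4}{d(d-1)}\Big).$$
Now apply Lemma~\ref{lemma:testing} with $f_0=0$.
\end{proof}

For $\beta=1$, the hard function $-4\eps\min\{x_a,x_b\}$ is $1$-Lipschitz in every $\ell_q$ norm. So none of these norms allows fewer than order $d^2$ queries on the simplex.

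\subsection{Smoothness of order at least two}

Smoothness of order $\beta$ permits a slope of size $\eps$ to disappear within distance $\eps^{1/(\beta-1)}$. The obstacle is to make it disappear without losing convexity. We do this using the fact that a convex quadratic form divided by a positive concave function is convex.

Let $\bar\beta=\max\{\beta,3\}$. For $\rho\in(0,1]$ and a small absolute constant $c_0$, set
$$\lambda=\rho^{\bar\beta-3},\qquad\tau=c_0\lambda\rho^2=c_0\rho^{\bar\beta-1}.$$
On the ball $\mathcal B=\{x:\|x\|\leq2\}$, define the functions
$$t=x_a+x_b,\qquad Q=\|x\|^2-2x_ax_b,\qquad R=\sqrt{\rho^2+\|x\|^2},\qquad v=5-\lambda R.$$
Note that $\rho\leq R\leq3$ and $2\leq v\leq5$. Our hard function is a multiple of
\begin{equation}
\label{eq:hard}
G_{ab}=QW-\tau t,\quad\text{where }\ W=\frac1v+\frac{\tau t}{R^2}.
\end{equation}

\begin{lemma}[A hidden slope]
\label{lemma:hard}
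Let $\beta\geq2$. If $c_0$ is small enough, then:
\begin{itemize}
\item[(a)] $0<W\leq1$, and $G_{ab}$ is convex on $\mathcal B$;
\item[(b)] $G_{ab}/C_1$ satisfies \eqref{eq:holder} on $\mathcal B$, for some $C_1\geq1$ depending only on $\beta$;
\item[(c)] with $G_0=\|x\|^2/v$, every $x\in\mathcal B$ satisfies
$$\E_{ab}\big(G_{ab}(x)-G_0(x)\big)^2\leq\frac{2\tau^2\rho^2}{d}+\frac{128}{d(d-1)}.$$
\end{itemize}
\end{lemma}

\begin{proof}
Write $u\in\cS^p$ if $\|D^ju\|\leq C_jR^{p-j}$ on $\mathcal B$ for all $j\geq0$, where the constants $C_j$ do not depend on $d,\rho,\lambda$, or $c_0$. The rules for these classes are collected in Lemma~\ref{lemma:symbols}. They give $t\in\cS^1$, $Q\in\cS^2$, and $v,1/v\in\cS^0$.

\textit{(a)} We have $W=(1+z)/v$ with $z=\tau vt/R^2\in\tau\cS^{-1}$. Since $\tau/R\leq c_0$, we also have $z\in c_0\cS^0$. For small $c_0$ this gives $|z|\leq\frac12$, so $0<W\leq1$ and $1/(1+z)\in\cS^0$. Now write
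$$\frac1W=v-\frac{vz}{1+z}.$$
The last term is in $\tau\cS^{-1}$, so its Hessian has norm at most $C_2\tau/R^3$ for an absolute constant $C_2$. On the other hand,
$$\nabla^2R=\frac1R\Big(I_d-\frac{xx^\top}{R^2}\Big)\succeq\frac{\rho^2}{R^3}I_d.$$
The two bounds decay with the same power of $R$. If $c_0\leq1/C_2$, we conclude that
$$\nabla^2\frac1W\preceq-\frac{\lambda\rho^2-C_2\tau}{R^3}I_d\preceq0.$$
Thus $1/W$ is positive and concave. Moreover, $Q=(x_a-x_b)^2+\sum_{i\neq a,b}x_i^2$ is the squared norm of a linear function of $x$. The map $(y,s)\mapsto\|y\|^2/s$ is jointly convex and nonincreasing in $s>0$. Hence $QW$ is convex, and so is $G_{ab}$.

\textit{(b)} Using $\frac1v=\frac15+\frac{\lambda R}{5v}$, we obtain
$$G_{ab}=\Big(\frac Q5-\tau t\Big)+\frac{\lambda QR}{5v}+\frac{\tau Qt}{R^2}.$$
The first term is a quadratic polynomial with bounded derivatives. The second is in $\lambda\cS^3$. The third is in $\tau\cS^1$, and so also in $\lambda\cS^3$, because $\tau\leq\lambda R^2$. Therefore,
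$$\|D^jG_{ab}\|\leq C\ \text{ for }j\leq3,\qquad\|D^jG_{ab}\|\leq C_j\lambda\rho^{3-j}=C_j\rho^{\bar\beta-j}\ \text{ for }j\geq3.$$
This proves the claim for $\beta\leq3$. For $\beta>3$, it bounds all derivatives up to order $\ell$ and gives
$$\|D^\ell G_{ab}(x)-D^\ell G_{ab}(y)\|\leq C\rho^{\beta-\ell}\min\{1,\|x-y\|/\rho\}\leq C\|x-y\|^{\beta-\ell}.$$

\textit{(c)} Substituting $Q=\|x\|^2-2x_ax_b$ into \eqref{eq:hard} gives the identity
$$G_{ab}-G_0=-\frac{\tau\rho^2t}{R^2}-2x_ax_bW.$$
It remains to use $\E_{ab}t^2\leq4\|x\|^2/d$, $\ \rho^2\|x\|^2\leq R^4/4$, and $\E_{ab}x_a^2x_b^2\leq\|x\|^4/(d(d-1))$.
\end{proof}

The proof explains why $\kappa$ is constant on $[2,3]$. Convexity requires $\tau\lesssim\lambda\rho^2$, and the construction needs $\lambda\leq1$. Thus $\rho\gtrsim\sqrt\tau$, even when smoothness would allow a smaller radius.

\begin{theorem}[Lower bound for high smoothness]
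\label{thm:high}
For $\beta\geq2$, $\eps\leq c$, and $d\geq24$, we have $N_\beta(d,\eps)\geq c\min\{d\eps^{-2-\kappa},d^2\}$. This remains true if $f$ is convex and satisfies \eqref{eq:holder} on all of $\mathcal B$, and may be queried anywhere in $\mathcal B$.
\end{theorem}

\begin{proof}
Choose $\rho$ so that $\tau=2C_1\eps$, and let $f_{ab}=G_{ab}/C_1$. Then $\rho^2\leq C\eps^{2/(\bar\beta-1)}=C\eps^\kappa$. The product $QW$ is nonnegative and vanishes at $(e_a+e_b)/2$, so \eqref{eq:planted} holds. The claim follows from Lemma~\ref{lemma:hard} and Lemma~\ref{lemma:testing}, with $f_0=G_0/C_1$.
\end{proof}

Since $\kappa\leq1$ in this range, the minimum equals $d\eps^{-2-\kappa}$ when $d\geq\eps^{-3}$. This completes the proof of Theorem~\ref{thm:main}.

\subsection{The price of feasibility}

Let $N_\beta^{\mathrm{out}}(d,\eps)$ be the complexity of minimizing $f$ over $\Delta_d$ in the relaxed model of Theorem~\ref{thm:high}, where queries may leave the simplex.

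\begin{corollary}[Feasible versus infeasible queries]
Let $\eps\leq c$ and $d\geq C\eps^{-3}$. For $\beta\geq2$, the complexities $N_\beta$ and $N_\beta^{\mathrm{out}}$ agree up to constants. For $1\leq\beta<2$,
$$N_\beta^{\mathrm{out}}(d,\eps)\leq Cd\eps^{-2-2/\beta}\log^3d.$$
\end{corollary}

\begin{proof}
The first claim follows from Theorems~\ref{thm:smooth} and~\ref{thm:high}. For the second, extend $f$ from $\mathcal B$ to a convex $1$-Lipschitz function $F$ on $\R^d$. Use Lemma~\ref{lemma:dense} with $b_i=h/(\Lambda\sqrt d)$, where $h=c\eps^{1/\beta}$ and $\Lambda=C\log d$. On the simplex we have $F_b-F\leq2\,\E\|\xi\|^\beta\leq Ch^\beta$, by \eqref{eq:holder} for $\|\xi\|\leq1$ and the Lipschitz property for $\|\xi\|>1$. Lemma~\ref{lemma:l1} on $\Delta_d$, with $M=C\Lambda\sqrt d/h$, gives expected error at most $\eps/10$ within the stated budget. With probability at least $9/10$, all $|L_i|\leq\Lambda$, and so all queries lie in $\mathcal B$. Markov's inequality finishes the proof.
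\end{proof}

For $\beta<2$ we have $2/\beta<\kappa$, so feasibility has a polynomial cost. For Lipschitz functions at fixed accuracy, it costs a factor of $d$, up to logarithms.

\section{Auxiliary lemmas}

The first lemma is a standard guarantee for stochastic mirror descent; the argument is that of Nemirovski et al.\ \cite{njls}.

\begin{lemma}
\label{lemma:l1}
Let $\mathcal Z\subset\{z\in\R^d:\|z\|_1\leq3\}$ be nonempty, compact, and convex, with $d\geq3$. Given $T$ and $M$, there is a rule for choosing $z_t\in\mathcal Z$ from $h_1,\dots,h_{t-1}$ with the following property. If $\E\|h_t\|_\infty^2\leq M^2$ and $\bar h_t$ is the mean of $h_t$ given the past, then
$$\E\Big\|\frac1T\sum_t(h_t-\bar h_t)\Big\|_\infty+\E\Big(\max_{z\in\mathcal Z}\frac1T\sum_t\bar h_t^\top(z_t-z)\Big)_+\leq CM\sqrt{\frac{\log d}{T}}.$$
\end{lemma}

\begin{proof}
For $p=1+1/\log d$, the function $C\log d\,\|z\|_p^2$ is $1$-strongly convex in $\ell_1$ and is $\mathcal O(\log d)$ on $\mathcal Z$. Mirror descent with this regularizer therefore satisfies, for every sequence $h_t$,
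$$\max_{z\in\mathcal Z}\sum_th_t^\top(z_t-z)\leq\frac{C\log d}{\eta}+\eta\sum_t\|h_t\|_\infty^2.$$
With $\eta=M^{-1}\sqrt{(\log d)/T}$, the right-hand side has mean at most $CM\sqrt{T\log d}$.

Now apply the same inequality on the unit $\ell_1$ ball to the sequence $h_t-\bar h_t$. The resulting iterates depend only on the past, so their inner products with $h_t-\bar h_t$ have mean zero. This bounds the first term in the lemma. For the second, replacing $h_t$ by $\bar h_t$ in the display costs at most $3\|\sum_t(h_t-\bar h_t)\|_\infty+|\sum_t(h_t-\bar h_t)^\top z_t|$. The last sum is a martingale with second moment at most $36M^2T$.
\end{proof}

\begin{lemma}
\label{lemma:testing}
Let $d\geq24$. Suppose that the functions $f_{ab}$ satisfy \eqref{eq:planted}, and that $\E_{ab}(f_{ab}(x)-f_0(x))^2\leq\sigma^2$ at every allowed query point $x$. Under standard Gaussian noise, an algorithm that finds an $\eps$-minimizer of each $f_{ab}$ with probability at least $2/3$ needs $T\geq\sigma^{-2}$ queries.
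\end{lemma}

\begin{proof}
Let $\mathbb P_{ab}$ and $\mathbb P_0$ be the laws of the run under $f_{ab}$ and $f_0$. By \eqref{eq:planted}, a successful output $\hat x$ satisfies $\hat x_a+\hat x_b\geq\frac12$. By Markov's inequality,
$$\E_{ab}\,\mathbb P_0\big(\hat x_a+\hat x_b\geq\tfrac12\big)\leq\frac4d\leq\frac16.$$
The chain rule for relative entropy gives $\E_{ab}\KL(\mathbb P_0\|\mathbb P_{ab})\leq T\sigma^2/2$. Pinsker's and Jensen's inequalities then imply $\frac23\leq\frac16+\frac12\sqrt{T\sigma^2}$.
\end{proof}

\begin{lemma}
\label{lemma:symbols}
The classes $\cS^p$ from the proof of Lemma~\ref{lemma:hard} satisfy:
\begin{itemize}
\item[(a)] if $u\in\cS^p$ and $u'\in\cS^{p'}$, then $uu'\in\cS^{p+p'}$;
\item[(b)] $\cS^p\subset\cS^{p'}$ for $p'\leq p$;
\item[(c)] $t\in\cS^1$, $Q\in\cS^2$, and $R^p\in\cS^p$ for every fixed $p$;
\item[(d)] if $u\in\cS^0$ and $u\geq\frac12$, then $1/u\in\cS^0$.
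\end{itemize}
\end{lemma}

\begin{proof}
Part (a) is the product rule, and part (b) follows from $R\leq3$. Direct differentiation and $\|x\|\leq R$ give $t\in\cS^1$ and $Q,R^2\in\cS^2$.

For the remaining claims we use the chain rule. For $j\geq1$, it expresses $D^j(\phi\circ u)$ as a sum of terms $\phi^{(k)}(u)\,D^{j_1}u\otimes\dots\otimes D^{j_k}u$ with $j_1+\dots+j_k=j$, and the number of terms depends only on $j$. For $u=R^2$ and $\phi(s)=s^{p/2}$, each term has norm $\mathcal O(R^{p-2k}R^{2k-j})$. For $u$ as in (d) and $\phi(s)=1/s$, each term has norm $\mathcal O(R^{-j})$.
\end{proof}

\end{document}
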